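# FRÉCHET ε-SUBDIFFERENTIAL CHAIN RULES UNDER ONE-POINT COMPACTNESS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the chain rule of Ngai, Luc and Théra for the Fréchet ε-subdifferential of $g\circ F$ to Lipschitzian mappings $F$ whose difference quotients are asymptotically compact at the reference point only, along one sequence of radii. Here $g$ is lower semicontinuous, a metric qualification condition holds, and either the range space is Asplund or $g$ is convex. For convex $g$, with an additive Lipschitzian term allowed, we characterize the Lipschitzian mappings between Banach spaces for which the rule holds. We also show that in Asplund spaces the companion rule for limiting subdifferentials holds for a Lipschitzian $F$ and all Lipschitzian $g$ only if $F$ is strictly Lipschitzian. Multiplier rules for approximate solutions follow.

*Mathematics Subject Classification.* 49J52, 90C30.

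*Key words and phrases.* Fréchet ε-subdifferential, composite function, strictly compactly Lipschitzian mapping, blow-up, approximate solution.

## 1. Preliminaries

Let $F:X\to Y$ be Lipschitzian at $\bar x$, that is, Lipschitz continuous near $\bar x$. Let $g$ be lower semicontinuous and finite at $\bar y:=F(\bar x)$. In Asplund spaces and under a qualification condition, Ngai, Luc and Théra [12, Theorem 3.5] proved two chain rules, whose notation is recalled below. If $F$ is strictly Lipschitzian at $\bar x$, then

$$\hat\partial_\epsilon(g\circ F)(\bar x)\subset\bigcup_{y^*\in\hat\partial g(\bar y)}\hat\partial_\epsilon(y^*F)(\bar x).\tag{1.1}$$

If $F$ is strictly compactly Lipschitzian at $\bar x$, then for all $\gamma,\delta>0$,

$$\partial^F_\epsilon(g\circ F)(\bar x)\subset\bigcup\big\{\partial^F_\epsilon(y^*F)(x)+\gamma B_{X^*}:\ y^*\in\hat\partial g(\bar y),\ x\in B(\bar x,\delta)\big\}.\tag{1.2}$$

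In both rules the multiplier is a subgradient of $g$ at $\bar y$ itself, and $F$ enters only through the scalar function $y^*F$.

Both hypotheses on $F$ require compactness of difference quotients whose base point moves. Conditions of this kind also underlie the scalarized chain rules of Mordukhovich and Shao [11], Jourani and Thibault [7], Mordukhovich [9, Chapter 3] and, recently, Mao and Ye [8, Theorem 2.9]. For a general Lipschitzian $F$, the usual estimates either involve a coderivative or take the multiplier at a point near $\bar y$; see [9], and [10] for cone constraints. Compactness can also be avoided when $g$ has a Fréchet supergradient at $\bar y$; see [5, Theorem 3.3(i)].

Our aim is to find out how much compactness the two rules need. The rest of this section collects notation and tools. Section 2 introduces two conditions on the difference quotients based at $\bar x$ alone. In Section 3 we prove a strengthened form of (1.2) under the first condition, assuming the qualification condition (Q) below and that $Y$ is Asplund or $g$ is convex. This covers mappings that are not even strictly Lipschitzian. In Section 4 we show that the second, weaker condition is necessary and sufficient for the fuzzy rule to hold for all functions $f+g\circ F$ with $f$ Lipschitzian and $g$ convex satisfying (Q). There we also show that, in Asplund spaces, the hypothesis for (1.1) is necessary if $g$ ranges over all Lipschitzian functions. Section 5 treats constrained problems.

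Throughout, $X$ and $Y$ are real Banach spaces, $B_X$ is the closed unit ball, and $B(x,r)=x+rB_X$. We write $d_C$, $\delta_C$ and $\sigma_C$ for the distance, indicator and support functions of a set $C$, and $t^+=\max\{t,0\}$. For a function $\varphi$ finite at $z$ and $\epsilon\ge0$, put

$$\partial^F_\epsilon\varphi(z)=\Big\{z^*:\ \liminf_{h\to0}\frac{\varphi(z+h)-\varphi(z)-\langle z^*,h\rangle}{\|h\|}\ge-\epsilon\Big\}.$$

The set $\hat\partial_\epsilon\varphi(z)$ consists of the weak* limits of sequences $z_n^*\in\partial^F_\epsilon\varphi(z_n)$ with $z_n\to z$ and $\varphi(z_n)\to\varphi(z)$. The index $\epsilon=0$ is omitted, and $\hat N(C,z)=\hat\partial\delta_C(z)$. For lower semicontinuous convex $\varphi$, both $\partial^F\varphi$ and $\hat\partial\varphi$ equal the convex subdifferential $\partial\varphi$.

A mapping $F$, Lipschitzian at $\bar x$, is *strictly Lipschitzian* there if $(F(x_n+t_nv)-F(x_n))/t_n$ has a norm convergent subsequence whenever $v\in X$, $x_n\to\bar x$ and $t_n\downarrow0$. It is *strictly compactly Lipschitzian* there if the same holds for $(F(x_n+h_n)-F(x_n))/\|h_n\|$ whenever $x_n\to\bar x$ and $0\ne h_n\to0$.

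We use four standard facts.

**(F1)** (Ekeland [3].) Let $\varphi$ be lower semicontinuous on $B(z,r)$, let $c>0$, and suppose $\varphi(z)<\inf_{B(z,r)}\varphi+cr$. Then some $u$ with $\|u-z\|<r$ satisfies $\varphi(u)\le\varphi(z)$ and $0\in\partial_c^F\varphi(u)$.

**(F2)** If $\psi$ is $k$-Lipschitz near $z$, then $\partial^F_\epsilon(\varphi+\psi)(z)\subset\partial^F_{\epsilon+k}\varphi(z)$.

**(F3)** (Fabian's fuzzy sum rule [4], [9, Theorem 2.33].) Let $Z$ be Asplund, $\varphi_1$ Lipschitzian at $z$, and $\varphi_2$ lower semicontinuous and finite at $z$. If $z^*\in\partial^F_\epsilon(\varphi_1+\varphi_2)(z)$ and $\eta>0$, there are $z_i\in B(z,\eta)$ with $|\varphi_i(z_i)-\varphi_i(z)|\le\eta$ and
$$z^*\in\partial^F\varphi_1(z_1)+\partial^F\varphi_2(z_2)+(\epsilon+\eta)B_{Z^*}.$$

**(F4)** Closed subspaces of an Asplund space are Asplund, and bounded sequences in its dual have weak* convergent subsequences.

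Our qualification condition is the following.

**(Q)** There are $a,\rho>0$ such that, whenever $\|x-\bar x\|$, $\|y-\bar y\|$ and $|g(y)-g(\bar y)|$ are at most $\rho$, some $x'\in X$ satisfies
$$\|x'-x\|\le a\|y-F(x)\|,\qquad g(F(x'))\le g(y)+a\|y-F(x)\|.$$

It holds with $x'=x$ when $g$ is Lipschitzian at $\bar y$.

The qualification hypothesis of [12, Theorem 3.5] is that the fuzzy sum rule applies to $g(v)+\delta_{\operatorname{graph}F}(u,v)$. We read this as the conditions under which that rule is stated in [12]. These are that $X\times Y$ is Asplund and that $d_{S_1\cap S_2}\le a(d_{S_1}+d_{S_2})$ near $(\bar x,\bar y,g(\bar y),0)$, where
$$S_1=\{(u,v,\alpha,\beta):g(v)\le\alpha\},\qquad S_2=\{(u,v,\alpha,\beta):v=F(u),\ \beta\ge0\}.$$
Applying this inequality at $(x,y,g(y),0)$ gives (Q) with constant $a+1$.

Below, $f:X\to\mathbb R$ and $F:X\to Y$ are always Lipschitzian at $\bar x$, and $g:Y\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and finite at $\bar y$. In the lemmas and proofs of Sections 3 and 4 we normalize
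$$\bar x=0,\qquad\bar y=0,\qquad f(0)=g(0)=0.$$
A given subgradient $x^*$ of $f+g\circ F$ is reduced to $0$ by replacing $f$ with $f-x^*$.

## 2. Compactness of difference quotients at one point

Conditions on quotients with a fixed base point are familiar from the calculus of contingent derivatives; see Penot [13]. We need the following two.

**Definition 2.1** *The mapping $F$ has a compact blow-up at $\bar x$ if there are a sequence $r_n\downarrow0$ and a nonempty compact set $K\subset Y$ such that the mappings $F_n(h):=(F(\bar x+r_nh)-F(\bar x))/r_n$ satisfy*
$$\theta_n:=\sup_{h\in B_X}d_K(F_n(h))\to0.$$

**Definition 2.2** *An arc is a $1$-Lipschitz mapping $\xi:[0,1]\to X$ with $\xi(0)=\bar x$. Put $\Delta_\xi(t)=(F(\xi(t))-F(\bar x))/t$ and*
$$\chi(F,\bar x):=\sup_{(\xi_j)}\ \inf_{y\in Y}\ \liminf_{t\downarrow0}\ \liminf_{j\to\infty}\|\Delta_{\xi_j}(t)-y\|,$$
*where the supremum is over all sequences of arcs.*

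The number $\chi(F,\bar x)$ is at most any local Lipschitz constant of $F$. If $\dim X<\infty$, every sequence of arcs has a uniformly convergent subsequence, so
$$\chi(F,\bar x)=\sup_\xi\,\inf_{y\in Y}\,\liminf_{t\downarrow0}\|\Delta_\xi(t)-y\|.$$
In that case $\chi(F,\bar x)=0$ says that along each arc the quotients have approximate cluster points, to any prescribed accuracy.

**Proposition 2.3** *(i) If $F$ is strictly compactly Lipschitzian at $\bar x$, it has a compact blow-up there.*

*(ii) The same conclusion holds if $F=G\circ T$, where $T$ is a compact linear operator and $G$ is Lipschitzian and directionally differentiable at $T\bar x$.*

*(iii) If $F$ has a compact blow-up at $\bar x$, then $\chi(F,\bar x)=0$.*

*Proof.* (i) By [12, Proposition 3.2], there is a compact set $K_0$ whose distance from $(F(\bar x+h)-F(\bar x))/\|h\|$ tends to $0$ as $h\to0$. Take $K=[0,1]K_0$ and any $r_n\downarrow0$.

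(ii) The difference quotients of $G$ at $T\bar x$ are equi-Lipschitz on the compact set $\overline{T(B_X)}$ and converge pointwise. They therefore converge uniformly there. Take for $K$ the image of this set under $G'(T\bar x;\cdot)$.

(iii) Fix arcs $\xi_j$ and a finite $\eta$-net of $K$. Each $\Delta_{\xi_j}(r_n)$ belongs to $F_n(B_X)$. So for each $n$ some net point $y$ satisfies $\liminf_j\|\Delta_{\xi_j}(r_n)-y\|\le\eta+\theta_n$. One net point does so for infinitely many $n$. Hence $\chi(F,\bar x)\le\eta$ for every $\eta>0$. △

Neither (i) nor (iii) can be reversed.

1) Let $F:H^1_0(0,\pi)\to L^2(0,\pi)$ be given by $F(u)=u^+$. By (ii), it has a compact blow-up at every point. Take $u_n(s)=n^{-2}\sin ns$ and $v(s)=\sin s$. Then $u_n\to0$, and for sufficiently small $t_n$ the quotient $(F(u_n+t_nv)-F(u_n))/t_n$ is within $1/n$ of $v1_{\{u_n>0\}}$. These functions converge weakly to $v/2$, while their norms tend to $\|v\|_{L^2}/\sqrt2$. Thus $F$ is not even strictly Lipschitzian at $0$.

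2) Let $F:\mathbb R\to c_0$ have $j$-th coordinate $\operatorname{dist}\big(|t|,\mathbb R\setminus(2^{-j},2^{1-j})\big)$, and let $\bar x=0$. Every arc meets a zero of $F$ at arbitrarily small positive times, so $\chi(F,0)=0$. For $0<r\le1$, however, $r^{-1}F([-r,r])$ contains $e_j/8$, where $e_j$ is a unit coordinate vector and $j\to\infty$ as $r\to0$. So $F$ has no compact blow-up at $0$.

## 3. Fréchet ε-subdifferential of compositions

We begin with three lemmas. The first is an exact penalization argument, which reduces the problem to a Lipschitzian outer function.

**Lemma 3.1** *Assume (Q), and that $Y$ is Asplund or $g$ is convex. If $0\in\partial^F_\epsilon(f+g\circ F)(0)$, there is a Lipschitz function $\tilde g:Y\to\mathbb R$, convex when $g$ is, such that*
$$\tilde g(0)=0,\qquad0\in\partial^F_\epsilon(f+\tilde g\circ F)(0),\qquad\hat\partial\tilde g(0)\subset\hat\partial g(0).$$

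*Proof.* Let $k$ be a Lipschitz constant of $f$ near $0$, and put $\kappa=a(k+\epsilon+2)$. For each $\eta\in(0,1]$ there is $\rho_\eta>0$ such that
$$f(x)+g(y)+\kappa\|y-F(x)\|\ge-(\epsilon+\eta)\|x\|\qquad(\|x\|,\|y\|\le\rho_\eta).\tag{3.1}$$
Indeed, $g(y)\ge-\rho$ for small $y$, and (3.1) is clear for small $x$ if $g(y)>\rho$. In the remaining case take $x'$ from (Q) and put $d=\|y-F(x)\|$. For small $x$ and $y$,
$$f(x)+g(y)+a(k+1)d\ge f(x')+g(F(x'))\ge-(\epsilon+\eta)(\|x\|+ad),$$
which gives (3.1).

Taking $x=0$, we get $g\ge-\kappa\|\cdot\|$ on $U:=\rho_1B_Y$. Put $M=\kappa+1$ and
$$\tilde g(y)=\inf_{v\in U}\{g(v)+M\|y-v\|\}.$$
This function is $M$-Lipschitz and $\tilde g(0)=0$. If $v$ attains the infimum within $s$, then $g(v)+M\|y-v\|\le M\|y\|+s$, and hence
$$\|v\|\le2M\|y\|+s,\qquad g(v)\le M\|y\|+s.\tag{3.2}$$
Thus for $y=F(x)$ with $x$ small, the infimum may be restricted to $\|v\|\le\rho_\eta$. Now (3.1) gives $0\in\partial^F_\epsilon(f+\tilde g\circ F)(0)$.

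If $g$ is convex, so is $\tilde g$. Since $\tilde g\le g$ on $U$ with equality at $0$, we have $\partial\tilde g(0)\subset\partial g(0)$.

Suppose that $Y$ is Asplund. Let $y_n\to0$, and let $y_n^*\in\partial^F\tilde g(y_n)$ converge weak* to $y^*$. Choose $s_n\in(0,1/n)$ such that
$$\tilde g(y_n+h)\ge\tilde g(y_n)+\langle y_n^*,h\rangle-\|h\|/n\qquad(\|h\|\le s_n).$$
Let $v_n$ attain the infimum defining $\tilde g(y_n)$ within $s_n/(2n)$. By (3.2), $B(v_n,s_n)\subset U$ for large $n$. Testing $\tilde g(y_n+h)$ with $v_n+h$, we obtain
$$g(v_n+h)-\langle y_n^*,h\rangle+\|h\|/n\ge g(v_n)-s_n/(2n)\qquad(\|h\|\le s_n).$$
By (F1) and (F2), there is $w_n\in B(v_n,s_n)$ with $g(w_n)\le g(v_n)+Ms_n$ and $y_n^*\in\partial^F_{2/n}g(w_n)$. From (3.2) and $g(w_n)\ge-\kappa\|w_n\|$ we get $w_n\to0$ and $g(w_n)\to0$. Applying (F3) with $\varphi_1=0$ yields $y^*\in\hat\partial g(0)$. △

The next lemma is related to known stability results for subgradients under convergence of functions; see, for example, [6]. Here the limit function is defined only on a subspace.

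**Lemma 3.2** *Let $Y$ be Asplund, let $g$ be Lipschitz on $Y$, and let $r_n\downarrow0$. Suppose that the functions $g_n(y)=g(r_ny)/r_n$ converge pointwise on a closed separable subspace $E$ to $g_\infty:E\to\mathbb R$. Then for every $v\in E$, each $e^*\in\partial^Fg_\infty(v)\subset E^*$ is the restriction of some $y^*\in\hat\partial g(0)$.*

*Proof.* Extend $e^*$ to $z^*\in Y^*$. Choose increasing finite-dimensional subspaces $E_k\subset E$ that contain $v$ and have dense union in $E$.

Fix $k$. For some $r\in(0,1]$, the function $g_\infty-z^*+\frac2k\|\cdot-v\|$ exceeds its value at $v$ by at least $r/k$ on the relative boundary of $E_k\cap B(v,r)$. The $g_n$ are equi-Lipschitz, so they converge uniformly on this compact ball. Hence for some $n=n(k)\ge k$, the function $g_n-z^*+\frac2k\|\cdot-v\|$ attains its minimum over the ball at a relative interior point $v_k$. By (F2),
$$z^*\in\partial^F_{2/k}(g_n+\delta_{E_k})(v_k).$$
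By (F3), there are $v_k'\in B(v,2)$ and
$$y_k^*\in\partial^Fg_n(v_k')=\partial^Fg(r_nv_k')\quad\text{with}\quad\|(y_k^*-z^*)|_{E_k}\|\le3/k.$$
The sequence $(y_k^*)$ is bounded and $r_{n(k)}v_k'\to0$. By (F4), a subsequence converges weak* to some $y^*\in\hat\partial g(0)$. This functional agrees with $e^*$ on every $E_k$, hence on $E$. △

The third lemma uses a discrete construction of descent curves; compare [2].

**Lemma 3.3** *Let $f$ and $F$ be Lipschitz on a neighbourhood of $\delta B_X$, where $0<\delta\le1$. Let $D\subset Y^*$ be finite and nonempty, and let $c>0$. Suppose that*
$$0\notin\partial_c^F(f+y^*F)(x)\qquad\text{for all }y^*\in\operatorname{co}D,\ x\in\delta B_X.$$
*Then for each $\tau>0$ there is an arc $\xi$ such that*
$$f(\xi(t))+\sigma_D(F(\xi(t)))\le-ct+\tau\qquad(0\le t\le\delta).$$

*Proof.* For $s>0$ put
$$p(y)=s\log\sum_{z^*\in D}e^{\langle z^*,y\rangle/s},\qquad\varphi=f+p\circ F.$$
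Then $p\ge\sigma_D$, $p(0)=s\log|D|$, and $p$ is Fréchet differentiable with derivatives in $\operatorname{co}D$. Since $F$ is Lipschitz, $\partial^F_c\varphi(x)=\partial^F_c(f+y^*F)(x)$ for $y^*=p'(F(x))$. So (F1) gives
$$\inf_{B(x,r)}\varphi\le\varphi(x)-cr\qquad\text{whenever }B(x,r)\subset\delta B_X.$$
Take $r=\delta/N$ and $x_0=0$. For $0\le i<N$, choose $x_{i+1}\in B(x_i,r)$ with $\varphi(x_{i+1})\le\varphi(x_i)-cr+r^2$. Define $\xi$ by $\xi(ir)=x_i$ and linear interpolation, and keep it constant on $[\delta,1]$. If $k$ is a Lipschitz constant of $\varphi$ on $\delta B_X$, then
$$\varphi(\xi(t))\le-ct+s\log|D|+(\delta+c+k)r\qquad(0\le t\le\delta).$$
Choose $s$ small and then $N$ large. △

We can now prove the main chain rule.

**Theorem 3.4** *Let $X$ and $Y$ be Banach spaces, let $f$ and $F$ be Lipschitzian at $\bar x$, and let $F$ have a compact blow-up at $\bar x$. Let $g$ be lower semicontinuous, finite at $\bar y$ and satisfy (Q). Assume that $Y$ is Asplund or $g$ is convex.*

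*Then for every $\epsilon\ge0$, $x^*\in\partial^F_\epsilon(f+g\circ F)(\bar x)$ and $\gamma>0$, there are $y^*\in\hat\partial g(\bar y)$ and $x_n\to\bar x$ such that*
$$x^*\in\partial^F_{\epsilon+\gamma}(f+y^*F)(x_n)\qquad\text{for all }n.\tag{3.3}$$
*In particular,*
$$\partial^F_\epsilon(f+g\circ F)(\bar x)\subset\bigcap_{\gamma>0}\ \bigcup_{y^*\in\hat\partial g(\bar y)}\hat\partial_{\epsilon+\gamma}(f+y^*F)(\bar x).\tag{3.4}$$
*If $X$ is Asplund, then (1.2) holds, with a multiplier that can be chosen independently of $\delta$.*

*Proof.* We take $x^*=0$. By Lemma 3.1 we may assume that $g$ is $\ell$-Lipschitz on $Y$, with $\ell>0$. Let $L>0$ be a Lipschitz constant of $F$ near $0$, and take $r_n,K,F_n,\theta_n$ from Definition 2.1. Put $\eta=\gamma/4$ and
$$f_n(h)=f(r_nh)/r_n,\qquad g_n(y)=g(r_ny)/r_n,\qquad q_n(h)=f_n(h)+(\epsilon+\eta)\|h\|.$$
After discarding finitely many indices, $f_n$ is Lipschitz and $F_n$ is $L$-Lipschitz on $2B_X$, and
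$$q_n(h)+g_n(F_n(h))\ge\tfrac\eta2\|h\|\qquad(h\in B_X).\tag{3.5}$$

*Case 1: $Y$ is Asplund.* We first find the multiplier by transferring the problem to $Y$. Define
$$m_n(y)=\inf_{h\in B_X}\{q_n(h)+\ell\|F_n(h)-y\|\}.$$
By (3.5), $m_n+g_n\ge0$. Also, $m_n(0)=0$ and $m_n$ is $\ell$-Lipschitz.

Let $E$ be the closed linear span of $K$, a separable Asplund space. By a diagonal argument we may assume that $m_n\to m_\infty$ and $g_n\to g_\infty$ pointwise on $E$, hence uniformly on compact subsets of $E$. The function $m_\infty+g_\infty$ attains its minimum at $0$.

Choose $s>0$ with $2sL\le\eta$ and $16\ell s\le\eta$. By (F3) in $E$, there are $v,w\in sB_E$ and $e^*\in\partial^Fg_\infty(v)$ such that $-e^*\in\partial^Fm_\infty(w)+sB_{E^*}$. Lemma 3.2 extends $e^*$ to some $y^*\in\hat\partial g(0)$. Thus, for some $R>0$,
$$m_\infty(w+z)\ge m_\infty(w)-\langle y^*,z\rangle-2s\|z\|\qquad(z\in RB_E).\tag{3.6}$$
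Neither $y^*$ nor $R$ depends on $n$.

We now return to $X$. Choose $h_n\in B_X$ with
$$q_n(h_n)+\ell\|F_n(h_n)-w\|\le m_n(w)+1/n.$$
By (3.5),
$$\tfrac\eta2\|h_n\|\le m_n(w)+g_n(w)+1/n\le2\ell s+1/n.$$
So $\|h_n\|\le1/2$ for large $n$. Put $r=\min\{1/2,R/(2L)\}$. For $h\in B(h_n,r)$ write $p=F_n(h)-F_n(h_n)$. Testing $m_n(w+p)$ with $h$ gives
$$m_n(w+p)\le q_n(h)-q_n(h_n)+m_n(w)+1/n.\tag{3.7}$$

The vector $p$ lies within $2\theta_n$ of some $z\in K-K\subset E$, and $\|z\|\le R/2+2\theta_n\le R$ for large $n$. Moreover, $m_n\to m_\infty$ uniformly on the compact set $w+K-K$, which contains $w$. Hence (3.6) gives
$$m_n(w+p)\ge m_n(w)-\langle y^*,p\rangle-2s\|p\|-\alpha_n,\tag{3.8}$$
where $\alpha_n\to0$ does not depend on $h$.

Since $2s\|p\|\le\eta\|h-h_n\|$, inequalities (3.7) and (3.8) show that $\psi_n:=q_n+y^*F_n+\eta\|\cdot-h_n\|$ satisfies
$$\psi_n(h_n)\le\inf_{B(h_n,r)}\psi_n+\alpha_n+1/n.$$
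For large $n$ we have $\alpha_n+1/n<\eta r$. Then (F1) and (F2) give $u_n\in B_X$ with $0\in\partial^F_{\epsilon+3\eta}(f_n+y^*F_n)(u_n)$. This proves (3.3) with $x_n=r_nu_n$.

*Case 2: $g$ is convex.* Now $g_n\to g'(0;\cdot)=\sigma_{\partial g(0)}$ pointwise, hence uniformly on $K$. By compactness of $K$, there is a finite set $D\subset\partial g(0)$ with $\sigma_D\ge\sigma_{\partial g(0)}-\eta$ on $K$. Using (3.5) and $\theta_n\to0$, we obtain, for large $n$,
$$f_n(h)+\sigma_D(F_n(h))\ge-\epsilon-2\eta\qquad(h\in B_X).$$
So no arc satisfies the conclusion of Lemma 3.3 for $t=\delta=r_n$, $c=\epsilon+3\eta$ and $\tau=\eta r_n/2$. Consequently there are $y_n^*\in\operatorname{co}D$ and $x_n\in r_nB_X$ with $0\in\partial^F_{\epsilon+3\eta}(f+y_n^*F)(x_n)$. A subsequence of $(y_n^*)$ converges in norm to some $y^*\in\operatorname{co}D\subset\partial g(0)$, and (F2) gives (3.3) along a tail of this subsequence.

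Inclusion (3.4) follows from (3.3) by definition. Finally, let $X$ be Asplund and take $f=0$ in the statement. By (3.3) and (F3), there are $x_n'\to\bar x$ with
$$x^*\in\partial^F(y^*F)(x_n')+(\epsilon+2\gamma)B_{X^*}\subset\partial^F_\epsilon(y^*F)(x_n')+2\gamma B_{X^*}.$$
Since $\gamma>0$ is arbitrary, the last assertion follows. △

By Proposition 2.3(i), this theorem contains [12, Theorem 3.5(b)], read as in Section 1. For strictly compactly Lipschitzian $F$, the proof in [12] also produces a multiplier independent of $\gamma$. Under our hypothesis this is not always possible.

**Example 3.5** For $j\ge1$ let
$$\omega_j(t)=8\operatorname{dist}\big(t,\mathbb R\setminus(2^{-j-1},5\cdot2^{-j-1})\big).$$
Then $0\le\omega_j\le2^{3-j}$, and $\omega_j(t)\ge2t$ on $[2^{-j},2^{1-j}]$. On $\mathbb R^2$ with the maximum norm, define Lipschitz mappings $H=(H_n)$ and $G=(G_n)$ into $c_0$ by
$$H_n(x)=2^{-n}x_1+\sup_{k\ge n}\omega_{k^2+n}(x_2),\qquad G_n(x)=\min\{d(x),\omega_n(\|x\|)\},$$
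where $d(x)=(x_2-\sup_nH_n(x))^+\le\|x\|$. Put $F=(H,G)$ and $g(y,z)=\sup_ny_n+\sup_nz_n$. For $\|x\|\le1$ we have $\sup_nG_n(x)=d(x)$, so $g(F(x))\ge x_2$. Thus $(0,1)\in\partial^F(g\circ F)(0)$.

Let $r_m=2^{-m^2}$. On $r_mB_X$, the terms with $k<m$ in the definition of $H$ vanish, and those with $k>m$ are $o(r_m)$ uniformly in $n$ and $k$. Hence, uniformly for $\|h\|\le1$,
$$H(r_mh)/r_m\to\big(2^{-n}h_1+\omega_n(h_2)\big)_n.$$
The supremum of the coordinates of this limit is at least $h_2$, so $G(r_mh)/r_m\to0$ uniformly. Therefore $F$ has a compact blow-up at $0$.

Let $y^*=(\lambda,\mu)\in\partial g(0)\subset\ell_1\times\ell_1$; then $\lambda\ge0$. Each $G_n$ vanishes near $0$, so the Lipschitz constant of $\mu G$ on $rB_X$ tends to $0$ with $r$. Thus $\hat\partial(y^*F)(0)=\hat\partial(\lambda H)(0)$. This set is $\{0\}$ if $\lambda=0$. Otherwise all its elements have first coordinate $\sum_n2^{-n}\lambda_n>0$. In both cases it has positive distance from $(0,1)$. So one cannot take $\gamma=0$ in (3.4), and by (F3) no multiplier serves for all $\gamma>0$.

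## 4. Characterizations of the inner mapping

The next two propositions bound the error in the fuzzy chain rule from above and below in terms of $\chi$. They assume no compactness of $F$.

**Proposition 4.1** *Let $g$ be $\ell$-Lipschitz near $\bar y$, and let $C$ be its Clarke subdifferential [1] at $\bar y$. Let $x^*\in\partial^F_\epsilon(f+g\circ F)(\bar x)$. For all $c>\epsilon+4\ell\chi(F,\bar x)$ and $\delta>0$, there are $y^*\in C$ and $x\in B(\bar x,\delta)$ with $x^*\in\partial^F_c(f+y^*F)(x)$.*

*Proof.* Take $x^*=0$, and suppose that the conclusion fails. We may decrease $\delta$ so that Lemma 3.3 applies to every nonempty finite subset of the convex set $C\subset\ell B_{Y^*}$.

We construct finite sets $D_j\subset C$ and arcs $\xi_j$ inductively. First choose $D_j\ne\emptyset$ so that $\sigma_{D_j}\ge\sigma_C-1/j$ on the compact set $\bigcup_{i<j}F(\xi_i([0,\delta]))$. Then use Lemma 3.3 to choose $\xi_j$ with
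$$f(\xi_j(t))+\sigma_{D_j}(F(\xi_j(t)))\le-ct+1/j\qquad(0\le t\le\delta).\tag{4.1}$$

Let $b>\chi(F,0)$. There are $y\in Y$ and $t_k\downarrow0$, with $t_1\le\delta$, such that $\liminf_j\|\Delta_{\xi_j}(t_k)-y\|<b$ for every $k$. Choose $i$ so that $z:=\Delta_{\xi_i}(t_1)$ satisfies $\|z-y\|<b$. By construction, $\sigma_{D_j}(z)\to\sigma_C(z)$. Also, for each $k$ there are infinitely many $j$ with
$$\|F(\xi_j(t_k))-t_kz\|<2bt_k.$$
Let $\epsilon'>\epsilon$. For large $k$ and these $j$, (4.1) gives
$$-\epsilon't_k\le(f+g\circ F)(\xi_j(t_k))\le-ct_k+1/j+g(t_kz)-t_k\sigma_{D_j}(z)+4\ell bt_k.$$
Let $j\to\infty$, divide by $t_k$, and let $k\to\infty$. Since $\limsup_kg(t_kz)/t_k\le\sigma_C(z)$, we get $c\le\epsilon'+4\ell b$. Letting $\epsilon'\downarrow\epsilon$ and $b\downarrow\chi(F,0)$ contradicts the choice of $c$. △

**Proposition 4.2** *Let $0<\gamma<\chi(F,\bar x)$. There are a Lipschitz function $f$, a convex $1$-Lipschitz function $g$ and $\delta>0$ such that $\bar x$ is a local minimizer of $f+g\circ F$, while*
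$$0\notin\partial^F_\gamma(f+y^*F)(x)\qquad\text{for all }y^*\in\partial g(\bar y),\ x\in B(\bar x,\delta).$$

*Proof.* Let $F$ be $L$-Lipschitz on $\delta_0B_X$, where $0<\delta_0\le1$. Choose $\gamma<c<c_1<c_2<\chi(F,0)$ and arcs $\xi_j$ with
$$\liminf_{t\downarrow0}\liminf_j\|\Delta_{\xi_j}(t)-y\|>c_2\qquad\text{for all }y\in Y.\tag{4.2}$$

*The function $g$.* Let $Y_0$ be the closed span of the sets $F(\xi_j([0,\delta_0]))$. Choose increasing finite-dimensional subspaces $E_n\subset Y_0$ with dense union. For $t\le\delta_0$ we have $\|\Delta_{\xi_j}(t)\|\le L$, so a nearest point to $\Delta_{\xi_j}(t)$ in $E_n$ lies in $2LB_{E_n}$. Applying (4.2) to the points of a finite $(c_2-c_1)$-net of this ball, we find $t_n\in(0,\delta_0]$ with
$$\liminf_jd_{E_n}(F(\xi_j(t)))\ge c_1t\qquad(0\le t\le t_n).$$
We may assume $t_n\downarrow0$. Define
$$g(y)=\sup_n\big(d_{E_n}(y)-(c_1-c)t_{n+1}\big)^+.$$
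This function is convex and $1$-Lipschitz. Its restriction to each $E_k$ vanishes near $0$. Hence every $y^*\in\partial g(0)$ vanishes on $Y_0$.

Using the $n$-th term for $t\in[t_{n+1},t_n]$, we get $\liminf_jg(F(\xi_j(t)))\ge ct$ on $[0,t_1]$. These functions of $t$ are equi-Lipschitz, so
$$0\le\tau_j:=\max_{0\le t\le t_1}\big(ct-g(F(\xi_j(t)))\big)\to0.$$
Discard finitely many arcs so that $\tau_j\le ct_1/4$ for all $j$.

*The function $f$.* Put $M=L+c$ and
$$f(x)=\inf\{M\|x-\xi_j(t)\|-ct+\tau_j:\ j\ge1,\ 0\le t\le t_1\}.$$
Then $f$ is $M$-Lipschitz and $f(0)\le\inf_j\tau_j=0$. The definition of $\tau_j$ gives $f\ge-g\circ F$ on $\delta_0B_X$. So $f(0)=0$, and $0$ is a local minimizer of $f+g\circ F$.

Suppose that $(j,t)$ attains the infimum defining $f(x)$ within $s$, and put $z=\xi_j(t)$. From $ct-\tau_j\le g(F(z))\le L\|z\|$ and $f(x)\le M\|x\|$ we obtain
$$c\|z\|\le2M\|x\|+s,\qquad t\le t_1/4+L\|z\|/c.$$
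We can therefore fix $\delta\in(0,\delta_0)$ so that $t\le t_1/2$ whenever $\|x\|\le\delta$ and $s\le\delta$.

*Absence of almost critical points.* Fix $x\in\delta B_X$ and $y^*\in\partial g(0)$, and put $\psi=f+y^*F$. Take a minimizing sequence $(j_k,s_k)$ for $f(x)$ with $s_k\le t_1/2$, and put $z_k=\xi_{j_k}(s_k)$. We may assume that $\|z_k-x\|\to d$. Let $r>0$ be small.

If $d>0$, take $r<d$ and $u_k=x+r(z_k-x)/\|z_k-x\|$. Then $\limsup_kf(u_k)\le f(x)-Mr$ and $y^*F(u_k)\le y^*F(x)+Lr$.

If $d=0$, take $u_k=\xi_{j_k}(s_k+r)$. Then $\limsup_kf(u_k)\le f(x)-cr$. Both $F(u_k)$ and $F(x)$ lie in $Y_0$, so $y^*$ vanishes on them.

In either case, for every small $r>0$,
$$\limsup_k\|u_k-x\|\le r,\qquad\limsup_k\psi(u_k)\le\psi(x)-cr.$$
Since $c>\gamma$, it follows that $0\notin\partial^F_\gamma\psi(x)$. △

**Theorem 4.3** *Let $X$ and $Y$ be Banach spaces and let $F:X\to Y$ be Lipschitzian at $\bar x$. The following are equivalent.*

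*(i) $\chi(F,\bar x)=0$.*

*(ii) For every $f$ Lipschitzian at $\bar x$, every lower semicontinuous convex $g$ that is finite at $\bar y$ and satisfies (Q), and all $\epsilon\ge0$ and $\gamma,\delta>0$,*
$$\partial^F_\epsilon(f+g\circ F)(\bar x)\subset\bigcup\big\{\partial^F_{\epsilon+\gamma}(f+y^*F)(x):\ y^*\in\partial g(\bar y),\ x\in B(\bar x,\delta)\big\}.$$

*(iii) Assertion (ii) holds for $\epsilon=0$ and convex Lipschitz functions $g$.*

*Proof.* For a convex Lipschitz function, the Clarke and convex subdifferentials coincide. So (i) implies (ii) by Lemma 3.1 and Proposition 4.1. Clearly (ii) implies (iii), and (iii) implies (i) by Proposition 4.2. △

When $X$ is Asplund, (F3) shows that (ii) is equivalent to rule (1.2) for the inner mappings $(f,F)$ and the outer functions $(t,y)\mapsto t+g(y)$. The proof of necessity uses the freedom to choose $f$.

For nonconvex Lipschitzian $g$, condition (i) gives a multiplier in the Clarke subdifferential, by Proposition 4.1. We do not know whether it gives one in $\hat\partial g(\bar y)$ when $Y$ is Asplund, as a compact blow-up does.

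For rule (1.1), the original hypothesis is already the exact one.

**Theorem 4.4** *Let $X$ and $Y$ be Asplund spaces and let $F$ be Lipschitzian at $\bar x$. Then (1.1) with $\epsilon=0$ holds for every Lipschitz function $g:Y\to\mathbb R$ if and only if $F$ is strictly Lipschitzian at $\bar x$.*

*Proof.* Sufficiency is known; see [11] and [12, Theorem 3.5(a)].

Suppose that $F$ is not strictly Lipschitzian at $0$. There are $v\in X$, $x_n\to0$ and $t_n\downarrow0$ for which the bounded sequence $y_n=(F(x_n+t_nv)-F(x_n))/t_n$ has no convergent subsequence.

We first use the classical Gelfand–Phillips argument. The sequence is not totally bounded, so after passing to a subsequence there is $c>0$ with $\operatorname{dist}(y_n,\operatorname{span}\{y_i:i<n\})>c$. Choose $z_n^*$ of norm one that vanishes on $y_1,\dots,y_{n-1}$ and satisfies $\langle z_n^*,y_n\rangle>c$. By (F4), a subsequence converges weak* to some $z^*$, which vanishes on every $y_i$. Along this subsequence, $y_n^*=z_n^*-z^*$ satisfies
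$$\|y_n^*\|\le2,\qquad y_n^*\overset{w^*}{\to}0,\qquad\langle y_n^*,y_n\rangle>c.$$

For large $n$, the function $\psi_n(t)=\langle y_n^*,F(x_n+tv)\rangle$ is Lipschitz on $[0,t_n]$, and $\psi_n'>c$ on a set of positive measure. Zeros of $\psi_n$ in this set are isolated zeros, so there are at most countably many. Choose $s_n\in(0,t_n)$ with $\psi_n'(s_n)>c$ and $\psi_n(s_n)\ne0$. Put $u_n=x_n+s_nv$ and $b_n=F(u_n)$. Then $0\ne b_n\to0$, and after passing to a subsequence we have $\|b_{n+1}\|\le\|b_n\|/4$.

Define
$$g(y)=\sup_n\ \min\Big\{|\langle y_n^*,y-b_n\rangle|,\ \tfrac1n\big(\tfrac12\|b_n\|-\|y-b_n\|\big)^+\Big\}.$$
This function is $2$-Lipschitz. Its $n$-th term is supported in $U_n=B(b_n,\|b_n\|/2)$, and these balls lie in disjoint closed annuli. On $U_n$ we have $0\le g(y)\le\|y\|/n$, so $\partial^Fg(0)=\{0\}$.

A Fréchet subgradient of the minimum of two functions is a Fréchet subgradient of each function attaining the minimum. Hence
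$$\partial^Fg(y)\subset[-1,1]y_n^*\ \cup\ \tfrac1nB_{Y^*}\qquad(y\in U_n).$$
Near any nonzero point outside these balls, $g$ vanishes. It follows that $\hat\partial g(0)=\{0\}$, so the right-hand side of (1.1) is $\{0\}$.

On the other hand, for each $n$ and all sufficiently small $t>0$,
$$g(F(u_n+tv))-g(F(u_n))=|\psi_n(s_n+t)-\psi_n(s_n)|>ct.$$
Thus the Clarke directional derivative of $g\circ F$ at $0$ in the direction $v$ is at least $c$. For a locally Lipschitz function on an Asplund space, the Clarke subdifferential is the weak* closed convex hull of the limiting subdifferential [9, Theorem 3.57]. So $\hat\partial(g\circ F)(0)$ contains a nonzero element, and (1.1) fails. △

For instance, the mapping $u\mapsto u^+$ of Section 2 violates (1.1) at $0$ for some Lipschitz function $g$. It satisfies (1.2) and (3.4) for every such $g$.

## 5. Application to approximate solutions

Let $\Omega\subset Y$ be closed, and consider the problem
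$$\min f(x)\quad\text{subject to}\quad F(x)\in\Omega.\tag{P}$$
As in [12], a feasible point $\bar x$ is a *local $\epsilon\|\cdot\|$-solution* if $f(x)\ge f(\bar x)-\epsilon\|x-\bar x\|$ for all feasible $x$ near $\bar x$.

The multiplier rule in [12, Theorem 4.4] assumes that both spaces are Asplund and that $F$ is strictly compactly Lipschitzian near $\bar x$. Under an error bound, or for a cone with nonempty interior, Theorem 3.4 gives a nontrivial rule at $\bar x$ from a compact blow-up alone. The price is an arbitrarily small increase of $\epsilon$.

**Theorem 5.1** *Let $X$ and $Y$ be Banach spaces, and let $\bar x$ be a local $\epsilon\|\cdot\|$-solution of (P). Assume that $f$ and $F$ are Lipschitzian at $\bar x$ and that $F$ has a compact blow-up there. Let $\gamma>0$.*

*(a) Suppose that $Y$ is Asplund or $\Omega$ is convex, and that $d_{F^{-1}(\Omega)}(x)\le a\,d_\Omega(F(x))$ for some $a>0$ and all $x$ near $\bar x$. Then there is $y^*\in\hat N(\Omega,F(\bar x))$ such that*
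$$0\in\hat\partial_{\epsilon+\gamma}(f+y^*F)(\bar x).$$

*(b) Suppose that $\Omega=-S$, where $S$ is a closed convex cone with dual cone $S^*$, and let $e\in\operatorname{int}S$. Then there are $\lambda\ge0$ and $y^*\in S^*$ such that*
$$\lambda+\langle y^*,e\rangle=1,\qquad\langle y^*,F(\bar x)\rangle=0,\qquad0\in\hat\partial_{\lambda\epsilon+\gamma}(\lambda f+y^*F)(\bar x).$$

*Proof.* (a) The error bound gives (Q) for $g=\delta_\Omega$, with constant $a+1$. Since $0\in\partial^F_\epsilon(f+\delta_\Omega\circ F)(\bar x)$, the assertion follows from (3.4).

(b) Because $e\in\operatorname{int}S$, the convex set
$$T=\{(\lambda,y^*)\in\mathbb R_+\times S^*:\ \lambda+\langle y^*,e\rangle=1\}$$
is weak* compact. Hence $g=\sigma_T$ is convex and Lipschitz on $\mathbb R\times Y$. Put
$$f_0=f-f(\bar x)+\epsilon\|\cdot-\bar x\|,\qquad G=(f_0,F).$$
Then $G$ has a compact blow-up at $\bar x$, and $g(G(\bar x))=0$.

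If $g(G(x))<0$, then $f_0(x)<0$ and, by the bipolar theorem, $F(x)\in-S$. This is impossible near $\bar x$, so $\bar x$ is a local minimizer of $g\circ G$. Theorem 3.4 gives $x_n\to\bar x$ and a pair
$$(\lambda,y^*)\in\partial g(G(\bar x))=\{(\mu,z^*)\in T:\ \langle z^*,F(\bar x)\rangle=0\}$$
such that $0\in\partial^F_\gamma(\lambda f_0+y^*F)(x_n)$. By (F2), $0\in\partial^F_{\lambda\epsilon+\gamma}(\lambda f+y^*F)(x_n)$ for all $n$, which proves the assertion. △
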